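# Certifying Higher-Order SIS Contagion under Partial Observation via Window Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher-order interaction fitted to time-series data may be an artifact of unobserved nodes or changing contacts. We determine when this explanation can be excluded for stochastic susceptible–infected–susceptible (SIS) contagion, assuming that the observed nodes recover by independent Poisson clocks. We derive inequalities on three snapshots that hold for every simple pairwise contagion, with any finite number of hidden nodes and any exogenous temporal network. They yield a complete classification at given recovery rates. An infection rule is a limit of such pairwise models exactly when its rates are coverage functions, and a limit of third-order models exactly when its rates are monotone. For known recovery rates and a known bit-flip probability, we obtain a test that uses one passive trajectory and is valid against all these pairwise models. Under nonnegative weights, bounded rates, an excitation condition and sufficiently fast sampling, it also recovers the simplicial complex on $n$ observed nodes from $\mathcal O(\log n)$ snapshots. Finally, against pairwise models with regular contact rates at the observed nodes, certifying a triangle of weight $w$ requires in the worst case a sampling interval of order $w$, and this order suffices.

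## 1. Introduction

Group interactions are widely used to model ecological competition, synchronization and social reinforcement. In simplicial contagion, for example, a group of infected nodes transmits through a channel that none of its members has alone [1]. Many methods now reconstruct such interactions from time series [2–4].

A reconstructed interaction, however, is only as credible as the model class that was fitted. Correlated mixtures of simple contagions can appear complex [5, 6]. Pairwise ecological models can reproduce higher-order trajectories [7], and can do so exactly once hidden species are allowed [8]. Existing methods that separate simple from complex contagion compare or fit specified model families [6, 9]. A recent review stresses that observation alone does not identify a mechanism without further structure [10]. Villegas and Meloni [11] ask for a comparison in which the pairwise model may also use unobserved inputs, and argue that evidence for a higher-order mechanism will require an intervention.

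Recently, Mao et al. [12] reconstructed interaction tensors from residuals over time windows, with binary contagion data as one of their applications. They aim to use known dynamics to separate genuine group effects from indirect ones, and they leave partial observation open. Their error bounds assume that every node is observed and that the model is correct.

Here, we settle which stochastic SIS rules can be explained by hidden pairwise contagion. The idea is that spontaneous recoveries already provide the randomized intervention. We assume throughout that the recovery clocks of the observed nodes are independent of the rest of the system, and we prove four results.

1. Every simple contagion on an exogenous temporal network satisfies a family of Bell-type window inequalities, whatever its hidden part (Theorem 1).
2. At given recovery rates, these inequalities are complete for Markov infection rules. No rule with nonnegative weights and a higher-order term can be approximated by hidden pairwise contagion, whereas every such rule can be approximated at order three (Theorem 2).
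3. With known noise level and recovery rates, the inequalities give a finite-sample test. For nonnegative weights, bounded rates, sufficient excitation and fast sampling, it reconstructs the observed simplicial complex from logarithmically many snapshots (Theorem 3).
4. Triangles that lie on existing edges, with total weight below a constant times the sampling interval, are exactly indistinguishable from temporally correlated pairwise contacts (Theorem 4). This matches Theorem 3 when the competing models have regular contact rates.

Our starting point is Harris's additivity of the contact process [13]. The closest earlier inequalities are the conditional correlation inequalities of van den Berg, Häggström and Kahn [14] and Liggett [15]. These survive the hiding of nodes, but they need independent contacts and a suitable initial law. They also hold for all increasing submodular rules started from a product law [15, Theorem 1.13], so they cannot give our classification. Alternating differences appear in tests of causal synergy [16] and in influence models [17]. Bell-type tests have been used to separate contagion from homophily [18], and our treatment of unseen recoveries is inspired by that of undetected events in [19].

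Section 2 defines the models, and Section 3 derives the inequalities. Section 4 proves the classification and the sampling results. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Formulation

Let $\mathcal V=\{1,\dots,n\}$ be the observed nodes, with $X_i(t)=1$ if node $i$ is infected and $X_i(t)=0$ otherwise. For a node set $e$, write $x_e=\prod_{j\in e}x_j$, with $x_\emptyset=1$.

A *rule* is a Markov chain in which an infected node $i$ recovers at rate $\mu_i>0$ and a healthy node $i$ becomes infected at rate

$$
\lambda_i(\mathbf x)=\sum_{e\subseteq\mathcal V\setminus\{i\}}B_{i,e}\,x_e\ \ge 0 .
$$

Every nonnegative function of the other nodes has a unique expansion of this form. The weight $B_{i,e}$ belongs to the interaction with head $i$ and tail $e$. The rule has order at most $K$ if $B_{i,e}=0$ whenever $|e|\ge K$. Simplicial contagion has $B_{i,e}\ge0$, but we also allow signed weights. Define

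$$
D_{i,U}(\mathbf x)=\sum_{e\supseteq U}B_{i,e}\,x_e .
$$

We next describe the competing explanations. A *latent model of order $K$* has a finite node set $\overline{\mathcal V}\supseteq\mathcal V$ and a random *environment*. The environment consists of an initial state and a locally finite, time-ordered list of events of two kinds:

- A *contact* $(i,e)$, with $i\notin e$ and $|e|\le K-1$, replaces $x_i$ by $x_i\vee x_e$. If $e=\emptyset$, it is called an *import*.
- A *reset* sets a hidden node to $0$.

The law of the environment is arbitrary. It may be nonstationary, have long memory, and correlate events anywhere in the network. Observed nodes recover as follows.

**Assumption 1.** Each observed node $j$ is set to $0$ at the points of a Poisson process of rate $\mu_j$, and at no other time. These processes are independent of each other and of the environment.

This assumption is part of the definition of a latent model. We call the Poisson points *recovery points*. Let $\mathcal F_t$ be generated by the initial state and by all events and recovery points up to time $t$.

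A latent model is *pairwise* if $K=2$. Pairwise therefore means simple contagion, in which each contact transmits on its own. It does not include threshold responses, inhibition, or contacts that react to the current infection states.

A latent model is *static* if its initial state is fixed and each possible event occurs at the points of its own independent homogeneous Poisson process. Static models are thus rules on $\overline{\mathcal V}$ with nonnegative weights, observed only on $\mathcal V$. Hidden nodes may have recovery rate zero.

**Assumption 2.** The data are the bits $\tilde X_j(t)$ for $j\in\mathcal V$ and $t=0,\Delta,2\Delta,\dots$. Each equals $X_j(t)$ flipped independently with a known probability $\sigma<1/2$.

Our goal is to decide from these data whether every pairwise latent model can be rejected and, if so, to locate the higher-order interactions.

## 3. Window Inequalities

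### 3.1 Window Statistics

Fix a head $i\in\mathcal V$, a nonempty set $U\subseteq\mathcal V\setminus\{i\}$, a time $t$, and a window length $h\ge\Delta$. We consider windows that begin with $U$ infected and $i$ healthy. We record which nodes of $U$ are healthy at time $t+\Delta$, and whether $i$ is infected at time $t+h$.

For $A\subseteq U$, put $r_j=1-e^{-\mu_j\Delta}$ and $r_A=\prod_{j\in A}r_j$, and define

$$
Z=(1-X_i(t))X_U(t),\qquad Y=X_i(t+h),
$$

$$
G_A=\prod_{j\in A}\bigl(1-X_j(t+\Delta)\bigr),\qquad H_A=G_A/r_A .
$$

The joint effect of the recoveries on $i$ is measured by the contrast

$$
\Phi_{i,U}=\sum_{A\subseteq U}(-1)^{|U\setminus A|}H_AY .
$$

A recovery goes unseen if the node is reinfected before the next snapshot, and this can bias the contrast. We therefore subtract a penalty for missing recoveries:

$$
\begin{aligned}
S_{i,U}&=\Phi_{i,U}-\sum_{|U\setminus A|\text{ odd}}(1-H_A)\\
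&=\sum_{|U\setminus A|\text{ even}}H_AY+\sum_{|U\setminus A|\text{ odd}}H_A(1-Y)-2^{|U|-1},
\end{aligned}\tag{1}
$$

where the sums run over $A\subseteq U$.

### 3.2 Pairwise Models

**Theorem 1.** In every pairwise latent model,

$$
\mathbb E[S_{i,U}\mid\mathcal F_t]\le0\quad\text{on the event }\{X_U(t)=1\}.
$$

If $|U|=1$, this holds for latent models of every order.

**Proof.** Condition on $\mathcal F_t$, on the whole environment, and on all recovery points except those of $U$ in $(t,t+\Delta]$. By Assumption 1, the remaining points can be generated as follows. For each $j\in U$, independently draw a bit $M_j$ with mean $r_j$ and a Poisson set $\mathcal R_j\subset(t,t+\Delta]$ conditioned to be nonempty. Node $j$ uses $\mathcal R_j$ if $M_j=1$, and has no recovery point in this interval otherwise. Condition on the sets $\mathcal R_j$ as well, so that only the bits remain random.

For $N\subseteq U$, let $\mathbf X^N$ be the trajectory on $\overline{\mathcal V}$ obtained when $\{j:M_j=0\}=N$. We claim that

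$$
\mathbf X^N(s)=\mathbf X^\emptyset(s)\vee\bigvee_{j\in N}\mathbf X^{\{j\}}(s),\qquad s\ge t.\tag{2}
$$

The identity holds at $s=t$, and we check it event by event.

Pairwise contacts, imports, resets and recoveries all commute with coordinatewise maxima. Hence any event applied in all the trajectories in (2) preserves the identity. This covers the points of $\mathcal R_k$ for $k\notin N$.

A point of $\mathcal R_k$ with $k\in N$ can change only coordinate $k$. In both $\mathbf X^N$ and $\mathbf X^{\{k\}}$, node $k$ is infected at time $t$ and has no recovery point in $(t,t+\Delta]$. Both sides of (2) therefore still equal $1$ in that coordinate. This proves (2).

If $|U|=1$, then (2) only says that removing recoveries cannot decrease the state. This is true at every order, because all events are monotone maps.

Let $Y^N=X_i^N(t+h)$ and $J=\{j\in U:Y^{\{j\}}=1\}$. Write $M_A=\prod_{j\in A}M_j$. By (2),

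$$
1-Y=(1-Y^\emptyset)M_J .
$$

Define the ideal contrast $\Phi^*=Y\prod_{j\in U}(M_j/r_j-1)$. The factors $M_j/r_j-1$ are independent and centered, so averaging over the bits gives

$$
\mathbb E\,\Phi^*=-(1-Y^\emptyset)\,\mathbf 1\{J=U\}\prod_{j\in U}(1-r_j)\le0.\tag{3}
$$

Finally, a node of $U$ that is healthy at time $t+\Delta$ must have had a recovery point, so $H_A\le M_A/r_A$. Every $H_A$ has a nonnegative coefficient in the second line of (1). Hence

$$
S_{i,U}\le\Phi^*+\sum_{|U\setminus A|\text{ odd}}(M_A/r_A-1).
$$

The last sum has mean zero, and the result follows from (3). $\blacksquare$

For $U=\{j,k\}$, Theorem 1 gives

$$
\mathbb E\bigl[\,Y(1+H_jH_k)+(1-Y)(H_j+H_k)\ \big|\ Z=1\bigr]\le2.\tag{4}
$$

This inequality involves three nodes at three times. Nothing about the rest of the network enters it.

### 3.3 Higher-Order Rules

We next compute the same statistics under a general rule.

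**Lemma 1.** Consider a rule of order at most $K$ on $\overline{\mathcal V}$, with $\mu_k\le\Lambda$ and $\sum_e|B_{k,e}|\le\Lambda$ for every node $k$. Let $|U|\le K-1$ and $\Delta\le h\le1$. Given $\mathbf X(t)=\mathbf x$ with $x_U=1$ and $x_i=0$,

$$
\mathbb E\,\Phi_{i,U}=(-1)^{|U|}\kappa D_{i,U}(\mathbf x)+\mathcal O(h^2),\qquad
\mathbb E\,S_{i,U}=\mathbb E\,\Phi_{i,U}+\mathcal O(\Delta).
$$

Here $\kappa\in[h/K,h]$ does not depend on $\mathbf x$ or $t$, and the implied constants depend only on $K$ and $\Lambda$.

**Proof.** Take $t=0$. Realize the chain with recovery points and with independent Poisson *attempts* of rate $\Lambda$ at each node. An attempt at node $k$ and time $s$ is accepted with probability $\lambda_k(\mathbf X(s-))/\Lambda$, and then sets $x_k=1$.

Let $\mathbb P_A$ be the law conditioned on every $j\in A$ having a recovery point in $(0,\Delta]$. Then $\mathbb E H_A=\mathbb E_AG_A$ and $\mathbb E[H_AY]=\mathbb E_A[G_AY]$. Under $\mathbb P_A$, we have $G_A=1$ unless some node of $A$ has an attempt in $(0,\Delta]$. Hence $\mathbb EH_A=1-\mathcal O(\Delta)$, which gives the second formula.

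Let $N$ be the number of accepted attempts at $i$ in $(0,h]$. Then $0\le G_AY\le N$. The two can differ only if $i$ has an attempt and, in addition, one of the following occurs in $(0,h]$: a second attempt at $i$, a recovery point of $i$, or an attempt in $A$. These clocks are independent, so

$$
\mathbb E_A[G_AY]=\mathbb E_AN+\mathcal O(h^2)=\int_0^h\mathbb E_A\lambda_i(\mathbf X(s))\,ds+\mathcal O(h^2).
$$

For $j\in A$, the first recovery points $\tau_j$ are independent, with distribution functions

$$
p_j(s)=\min\{1,(1-e^{-\mu_js})/r_j\}.
$$

For each node $j$ and each $s\le h$, except with probability at most $2\Lambda h$, we have $X_j(s)=\mathbf 1\{\tau_j>s\}$ if $j\in A$, and $X_j(s)=x_j$ otherwise. Therefore

$$
\mathbb E_A\lambda_i(\mathbf X(s))=\sum_eB_{i,e}x_e\prod_{j\in e\cap A}(1-p_j(s))+\mathcal O(h).
$$

Moreover,

$$
\sum_{A\subseteq U}(-1)^{|U\setminus A|}\prod_{j\in e\cap A}(1-p_j)=(-1)^{|U|}\,\mathbf 1\{U\subseteq e\}\prod_{j\in U}p_j .
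$$

This gives the first formula with $\kappa=\int_0^h\prod_{j\in U}p_j(s)\,ds$. Each $p_j$ is concave, with $p_j(0)=0$ and $p_j(h)=1$. Hence $s/h\le p_j(s)\le1$, and $h/K\le\kappa\le h$. $\blacksquare$

## 4. Identifiability Analysis

### 4.1 Classification of Reducible Rules

**Theorem 2.** Fix a rule on $\mathcal V$, of any order and possibly with signed weights, and let $K\ge2$. For latent models with the same recovery rates on $\mathcal V$, the following are equivalent.

(a) For every initial state and every $T<\infty$, the law of the trajectory on $[0,T]$ is a total variation limit of observed laws of static models of order $K$.

(b) From the all-infected state, the joint law at any three times is a limit of observed laws of latent models of order $K$.

(c) If $K\ge3$, every $\lambda_i$ is nondecreasing. If $K=2$,

$$
(-1)^{|U|}\sum_{e\supseteq U}B_{i,e}\le0\quad\text{for all }i\text{ and all nonempty }U\subseteq\mathcal V\setminus\{i\}.\tag{5}
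$$

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* Fix $\mathbf x$ with $x_U=1$ and $x_i=0$, taking $|U|=1$ if $K\ge3$. For the window starting at $t=1$, Theorem 1 gives

$$
\mathbb E\bigl[\mathbf 1\{\mathbf X(1)=\mathbf x\text{ on }\mathcal V\}\,S_{i,U}\bigr]\le0
$$

in every latent model of order $K$. This inequality is linear in the law at three times, so the rule satisfies it too.

Under the rule, $\mathbf x$ has positive probability at time $1$, since recoveries alone can reach it. Apply Lemma 1 with order bound $n$, take $\Delta=h^2$, divide by $\kappa$, and let $h\to0$. This yields $(-1)^{|U|}D_{i,U}(\mathbf x)\le0$.

For $K=2$, taking every node except $i$ infected gives (5). For $U=\{j\}$, the quantity $D_{i,U}(\mathbf x)$ is the increase of $\lambda_i$ when $x_j$ changes from $0$ to $1$. This gives monotonicity.

*(c) implies (a).* We first write

$$
\lambda_i=\lambda_i(\mathbf 0)+\sum_\varphi c_{i,\varphi}\,\varphi,\qquad c_{i,\varphi}\ge0,\tag{6}
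$$

where each $\varphi$ is a Boolean formula in the coordinates. For $K=2$, inclusion–exclusion gives

$$
x_e=\sum_{\emptyset\ne U\subseteq e}(-1)^{|U|+1}\bigvee_{j\in U}x_j\qquad(e\neq\emptyset).
$$

Thus (5) gives (6) with binary OR gates only. For $K\ge3$, decompose $\lambda_i$ into the indicators of its upper level sets. Each nonconstant indicator is monotone, and so is a formula in binary OR and AND gates.

Now build a static model with one hidden node for each gate $g$. This node is reset at a rate $R_g\ge1$. An OR gate receives a contact from each input at rate $R_g^2$. An AND gate receives a joint contact from its two inputs at rate $R_g^2$. The root of $\varphi$ contacts $i$ at rate $c_{i,\varphi}$, and $i$ has imports at rate $\lambda_i(\mathbf 0)$.

Call a gate *wrong* if it differs from the value of its subformula at the current observed state. Start with no gate wrong. Let $p_+(s)$ and $p_-(s)$ be the probabilities that $g$ is wrongly $1$ and wrongly $0$, and let $q(s)$ be the probability that one of its inputs is wrong. The observed state jumps at rate at most $\nu=\sum_i(\mu_i+\lambda_i(\mathbf 1))$, whatever the gate speeds. The forward equations therefore give

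$$
\dot p_+\le-R_gp_++\nu+2R_g^2q,\qquad
\dot p_-\le-R_g^2(p_--q)+\nu+R_g .
$$

Put $\varepsilon_g=\int_0^T(p_++p_-)\,ds$, and put $\varepsilon_j=0$ for observed nodes. If $g$ has inputs $g'$ and $g''$, integration yields

$$
\varepsilon_g\le(2\nu+1)T/R_g+3R_g(\varepsilon_{g'}+\varepsilon_{g''}).
$$

By induction on the depth of $g$, we can make $\varepsilon_g$ arbitrarily small. We first choose $R_g$ large, and then choose the speeds below $g$.

Drive the rule (6) with the same recovery points, imports and root contact times, using the true values of the formulas. The two observed processes agree until a root contact occurs while that root is wrong. This has probability at most $\sum c_{i,\varphi}\,\varepsilon_{\mathrm{root}(\varphi)}$, which proves (a). $\blacksquare$

Functions of the form (6) with OR gates only are *coverage functions*, here with a constant term allowed. These are the additive birth rates of [13, 15]. Theorem 2 shows that memory, nonstationarity and correlations in the hidden network produce no other rules. It also shows that, when hidden nodes are unrestricted, order two can be separated from order three, but order three cannot be separated from any higher order.

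### 4.2 Certification and Reconstruction from Noisy Snapshots

Fix $K\ge3$ and $\Lambda\ge1$, and suppose in this subsection that $\mu_j\in[1/\Lambda,\Lambda]$ for all $j\in\mathcal V$. Say that a node is *hit* in an interval if it is the head of a contact there. We use two classes of models.

- A static model is *bounded* if every node of $\overline{\mathcal V}$ has recovery rate at most $\Lambda$ and is hit at total rate at most $\Lambda$.
- A latent model is *regular* if the following holds given $\mathcal F_t$, at every sampling time $t$. Each observed node is hit in $(t,t+\Delta]$ with probability at most $\Lambda\Delta$, and any two are both hit with probability at most $(\Lambda\Delta)^2$.

Bounded static models are regular. Regularity places no restriction on the rates of hidden nodes.

Let $h$ be a multiple of $\Delta$, and use the disjoint windows starting at $t_l=l(h+\Delta)$ for $0\le l<L$. For a statistic $W$ that is multilinear in the bits of a window, let $\langle W\rangle$ be its average over these windows after each bit is replaced by its standard unbiased estimate $(\tilde X-\sigma)/(1-2\sigma)$. Given $\gamma\in(0,1]$, we define a score in two cases.

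**Case I (known recovery rates).** Take $\Delta\le h^2$ and

$$
\hat s_{i,U}=(-1)^{|U|}\langle ZS_{i,U}\rangle .
$$

**Case II (unknown recovery rates, regular models).** Take $h=\Delta$. Put $u_A=\langle ZG_A\rangle$ and $v_A=\langle ZG_AY\rangle$, and let

$$
\hat s_{i,U}=u_\emptyset\sum_{A\subseteq U}(-1)^{|A|}\,v_A/u_A .
$$

This score is set to zero if $u_\emptyset<\gamma/(2\Lambda)$ or if a denominator vanishes.

The procedure runs through $|U|=1,\dots,K-1$. It accepts $(i,U)$ if $\hat s_{i,U}>\gamma h/(2K)$ and $(i,U')$ has been accepted for every nonempty $U'\subsetneq U$.

In a static model, call an observed pair $(i,U)$ a *face* if $U$ is contained in a tail $e$ with $B_{i,e}>0$. For contagion on a simplicial complex, the faces are exactly the interactions among observed nodes. Let $\mathcal A_\gamma$ be the excitation event that every face satisfies

$$
\frac1L\sum_{l<L}(1-X_i(t_l))\,D_{i,U}(\mathbf X(t_l))\ge\gamma.\tag{7}
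$$

**Theorem 3.** Suppose that Assumption 2 holds. There exist $c,C>0$, depending only on $K$, $\Lambda$ and $\sigma$, with the following property. In either case, let $\alpha\in(0,1/2)$ and

$$
h\le c\gamma,\qquad L\ge\frac{C\log(n/\alpha)}{\gamma^2h^2\Delta^{2K-2}}.\tag{8}
$$

(a) Under every pairwise latent model, assumed regular in Case II, the probability of accepting any $(i,U)$ with $|U|\ge2$ is at most $\alpha$.

(b) Under every bounded static model of order $K$, the probability that $\mathcal A_\gamma$ holds and the accepted pairs differ from the faces is at most $\alpha$.

**Proof.** For a window statistic $W$, write $\overline W=L^{-1}\sum_l\mathbb E[W_l\mid\mathcal F_{t_l}]$.

Each of $ZG_A$ and $ZG_AY$ is a product of at most $2K$ factors, one for each of a set of distinct bits. Its corrected version is therefore unbiased given the true trajectory, and is bounded by $(1-2\sigma)^{-2K}$. Since the windows are disjoint, $\langle W\rangle-\overline W$ is an average of bounded martingale differences for the filtration generated by $\mathcal F_{t_l}$ and the earlier flips.

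There are at most $2^Kn^K$ such statistics. Fix a small $c_1>0$. For $C$ large, the Azuma–Hoeffding inequality shows that, with probability at least $1-\alpha$, all of them satisfy

$$
|\langle W\rangle-\overline W|\le c_1\gamma h\Delta^{K-1}.\tag{9}
$$

We work on this event. Since $1/r_A=\mathcal O(\Delta^{-|A|})$, we can choose $c_1$ so that $\langle ZS_{i,U}\rangle$ and $\langle Z\Phi_{i,U}\rangle$ lie within $\gamma h/(8K)$ of their barred versions. We choose $c$ so that the $\mathcal O(h^2)$ errors below total at most $\gamma h/(8K)$.

*Case I.* In a pairwise model, Theorem 1 gives $\hat s_{i,U}\le\gamma h/(8K)$ whenever $|U|=2$. No such set is accepted, and hence no larger set is accepted.

In a bounded static model, $ZD_{i,U}=(1-X_i)D_{i,U}$ at the start of each window. By Lemma 1, $(-1)^{|U|}\overline{ZS_{i,U}}$ equals $\kappa$ times the left side of (7), up to $\mathcal O(h^2)$. On $\mathcal A_\gamma$, every face therefore has score at least $3\gamma h/(4K)$. Every other pair has $D_{i,U}=0$ and score at most $\gamma h/(4K)$. Nonempty subsets of faces are faces, so exactly the faces are accepted.

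*Case II.* On $\{Z=1\}$, in the notation of Theorem 1,

$$
0\le M_A-G_A\le M_A\,\mathbf 1\{\text{a node of }A\text{ is hit}\},\qquad Y\le\mathbf 1\{i\text{ is hit}\}.
$$

The bits $M_j$ are independent of $\mathcal F_t$ and the environment. Regularity therefore gives, conditionally on $\mathcal F_t$,

$$
\mathbb EH_A=1-\mathcal O(\Delta),\qquad \mathbb E[H_AY]=\mathcal O(\Delta),\qquad \mathbb E|\Phi_{i,U}-\Phi^*|=\mathcal O(\Delta^2).\tag{10}
$$

Let $\rho=L^{-1}\sum_lZ_l$. If $u_\emptyset\ge\gamma/(2\Lambda)$, then $\rho\ge\gamma/(4\Lambda)$ by (9). In that case (9) and (10) give $u_A/r_A=\rho(1+\mathcal O(\Delta))$ and $v_A/r_A=\mathcal O(\Delta)$. Thus no denominator vanishes, and

$$
\hat s_{i,U}=(-1)^{|U|}\langle Z\Phi_{i,U}\rangle+\mathcal O(\Delta^2).
$$

In a pairwise model, (3) and (10) give $\overline{Z\Phi_{i,U}}\le\mathcal O(\Delta^2)$. In a bounded static model, Lemma 1 applies to $\Phi_{i,U}$. The comparisons of Case I therefore carry over to every score that is not set to zero.

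A zero score can cause an error only at a face. On $\mathcal A_\gamma$, however, $D_{i,U}\le\Lambda$ implies $\rho\ge\gamma/\Lambda$ at every face, so $u_\emptyset\ge\gamma/(2\Lambda)$. $\blacksquare$

The excitation event holds with high probability when infections are imported.

**Proposition 1.** In a bounded static model of order $K$, suppose that every node has import rate at least $a>0$ and every nonzero weight is at least $w\in(0,1]$. There is $\rho_0=\rho_0(a,K,\Lambda)\in(0,1]$ such that, for $\gamma=\rho_0w/2$, condition (8) implies $\mathbb P(\mathcal A_\gamma)\ge1-\alpha$. Here $C$ may also depend on $a$.

**Proof.** For each face choose a tail $e\supseteq U$ of weight at least $w$. Consider the following event for a time interval of length $3$. In its first unit of time, every node of $e$ has an import and $i$ has a recovery point. In the whole interval, no node of $e$ is set to $0$ and $i$ is not hit. This event has probability at least some $\rho_0>0$. From any initial state, it forces $X_e(1-X_i)=1$ at all elapsed times in $[1,3]$.

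Split the times $t_l$ into $m=\lceil1/(h+\Delta)\rceil$ arithmetic progressions, each with step in $[1,3]$. By the Azuma–Hoeffding inequality, the frequency of $X_e(1-X_i)=1$ in one progression is at least $\rho_0/2$, except with probability $e^{-c'L/m}$, where $c'=c'(\rho_0)>0$. Since $m\le2/h$, condition (8) makes $mn^Ke^{-c'L/m}\le\alpha$ for $C$ large. $\blacksquare$

For fixed $\gamma$, $h$ and $\Delta$, the number of snapshots is thus $\mathcal O(\log(n/\alpha))$, however many nodes are hidden. If each node has at most $d$ observed in-neighbors, a successful run evaluates only $\mathcal O(n^2+nd^{K-1})$ scores.

The two cases make different assumptions, and some such assumption is needed. If the recovery rates were unrestricted and regularity were dropped, every law of finitely many snapshots would be a limit of pairwise models. The environment could draw the desired sequence and import the required nodes at each sampling time, while fast recoveries erase the previous state.

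### 4.3 Sparse Sampling

We now show that the condition $\Delta\le c\gamma$ in Case II has the right order.

**Theorem 4.** Fix a rule of order two on $\mathcal V$ with nonnegative weights and a common recovery rate $\mu$. There is $c_0>0$, depending on this base rule, with the following property.

Let $0<\Delta\le1$. Add terms $w_{ijk}x_jx_k$ to the rates $\lambda_i$, with $w_{ijk}\ge0$, only where $B_{i,\{j\}}$ and $B_{i,\{k\}}$ are positive. If the total added weight $w$ is at most $c_0\Delta$, then for every initial state there is a pairwise latent model without hidden nodes whose snapshots $\mathbf X(0),\mathbf X(\Delta),\dots$ have exactly the same law.

If the base rule is bounded with constant $\Lambda$, this pairwise model is regular with constant $2\Lambda$.

**Proof.** We reweight the law of the pairwise contacts within each sampling interval. All constants may depend on the base rule, but not on $\Delta$.

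Let $\mathbf R$ be the generator of the recoveries. The monomials $x_e$ form an eigenbasis, so $e^{s\mathbf R}=\sum_{k=0}^ne^{-\mu ks}\mathbf E_k$ for fixed matrices $\mathbf E_k$. Let $\mathbf G_p$ be the transition matrices of the base contacts, including imports, with rates $\beta_p>0$. Put $\beta=\sum_p\beta_p$ and $\mathbf J=\sum_p\beta_p\mathbf G_p$. The base generator is $\mathbf Q_0=\mathbf R+\mathbf J-\beta\mathbf I$.

Checking the four values of $(x_j,x_k)$ shows that the perturbed generator is

$$
\mathbf Q=\mathbf Q_0+\mathbf W,\qquad
\mathbf W=-\sum w_{ijk}\,(\mathbf G_{j\to i}-\mathbf I)(\mathbf G_{k\to i}-\mathbf I).
$$

A list $\omega$ of contacts $p_1,\dots,p_N$ at times $0\le t_1\le\dots\le t_N\le\Delta$ has transition matrix

$$
\mathbf P(\omega)=e^{t_1\mathbf R}\mathbf G_{p_1}e^{(t_2-t_1)\mathbf R}\cdots\mathbf G_{p_N}e^{(\Delta-t_N)\mathbf R}.
$$

Under the Poisson law $\mathbb P_0$ of the base contacts, $\mathbb E_0\mathbf P=e^{\Delta\mathbf Q_0}$. For a linear functional $\ell$ on matrices, put $\|\ell\|=\mathbb E_0|\ell(\mathbf P)|$. The main step is to find one constant $C_0$ such that every list, of any length $N$, satisfies

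$$
|\ell(\mathbf P(\omega))|\le C_0\Delta^{-N}\|\ell\|.\tag{11}
$$

*Step 1: lists of a fixed length.* Fix the word $p=(p_1,\dots,p_N)$, and set $y_m=e^{-\mu t_m}$ and $z=e^{-\mu\Delta}$. Expanding the exponentials gives

$$
\mathbf P(\omega)=\sum_{d\in\{-n,\dots,n\}^N}y^d\,\mathbf A_{p,d}(z),
$$

where the $\mathbf A_{p,d}$ are fixed matrix polynomials of degree at most $n$. Hence $(y_1\cdots y_N)^n\ell(\mathbf P(\omega))$ is a polynomial of degree at most $2nN$ on the simplex $1\ge y_1\ge\dots\ge y_N\ge z$.

The supremum of such a polynomial on a simplex is at most a constant times its mean absolute value. This follows from equivalence of norms, and by affine invariance the constant depends only on $n$ and $N$. The factor $(y_1\cdots y_N)^n$ and the Jacobian of $t\mapsto y$ are bounded above and below, uniformly in $\Delta\le1$.

Under $\mathbb P_0$, the word $p$ has density $e^{-\beta\Delta}\prod_m\beta_{p_m}$ on a time simplex of volume $\Delta^N/N!$. This proves (11) with a constant $C_N$ that depends on $N$.

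The $y$-simplex lies in the unit cube and is a translate of a fixed simplex scaled by $1-z$, which is of order $\Delta$. Rescaling therefore also bounds the coefficients:

$$
|\ell(\mathbf A_{p,d}(z))|\le C_N'\,\Delta^{-N-2nN}\|\ell\|.\tag{12}
$$

*Step 2: long lists.* The polynomials $\mathbf A_{p,d}$, over all words, span a finite-dimensional real vector space. Choose a basis from among them.

For any list $\omega$, the polynomial $\zeta\mapsto\sum_dy^d\mathbf A_{p,d}(\zeta)$ lies in this space. For $0<\zeta\le e^{-\mu}$, its value is a stochastic matrix, since it describes the same contacts on a longer interval. The supremum over these $\zeta$ defines a norm on the space. The coordinates of the polynomial in our basis are therefore bounded independently of $\omega$.

Evaluate at $\zeta=z$ and apply (12) to the finitely many basis elements. This gives $|\ell(\mathbf P(\omega))|\le C'\Delta^{-N_0}\|\ell\|$ for fixed $C'$ and $N_0$. Since $\Delta\le1$, this proves (11) for $N\ge N_0$. Step 1 covers $N<N_0$.

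*Step 3: reweighting.* Expand $e^{\Delta\mathbf Q}=e^{-\beta\Delta}e^{\Delta(\mathbf R+\mathbf J+\mathbf W)}$ in its Dyson series about $\mathbf R$. The terms without $\mathbf W$ sum to $e^{\Delta\mathbf Q_0}$.

The terms with $a$ factors $\mathbf J$ and $b$ factors $\mathbf W$ form a signed mixture of matrices $\mathbf P(\omega)$, each with at most $a+2b$ contacts. The total mass of this mixture is at most $(\beta\Delta)^a(4w\Delta)^b/(a!\,b!)$. Applying (11) and summing over $a\ge0$ and $b\ge1$ gives

$$
\bigl|\ell(e^{\Delta\mathbf Q}-e^{\Delta\mathbf Q_0})\bigr|\le C_0e^\beta\bigl(e^{4w/\Delta}-1\bigr)\|\ell\|\le\tfrac12\|\ell\|
$$

when $c_0$ is small.

Thus $\ell(\mathbf P(\cdot))\mapsto\ell(e^{\Delta\mathbf Q}-e^{\Delta\mathbf Q_0})$ is a well-defined functional of norm at most $1/2$ on a subspace of $L^1(\mathbb P_0)$. By the Hahn–Banach theorem, there is a function $f$ with $|f|\le1/2$ and

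$$
\mathbb E_0[(1+f)\mathbf P]=e^{\Delta\mathbf Q}.
$$

Taking row sums gives $\mathbb E_0f=0$, so $(1+f)\mathbb P_0$ is a probability law.

Draw the contacts in successive sampling intervals independently from this law. The snapshots then form a Markov chain with transition matrix $e^{\Delta\mathbf Q}$, as required. Regularity follows from $1+f\le3/2$. $\blacksquare$

To compare the two bounds, fix a base rule with positive import rates and add one triangle of small weight $w$ on existing edges. If $\Delta$ is below a constant times $w$, Theorem 3 and Proposition 1 certify the triangle against all regular pairwise models. If $w/c_0\le\Delta\le1$, no test can do so, even with infinitely many noiseless snapshots. The critical sampling interval therefore has order $w$.

## 5. Examples

### 5.1 Social Contagion

Take a rule with nonnegative weights, such as the stochastic form of the fifth-order model in [12]. Let $j$ and $k$ lie in a tail of positive weight with head $i$. Then (5) fails for $U=\{j,k\}$, so the rule is not even a limit of pairwise latent models.

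The rule is monotone, so it is a limit of static models of order three. Theorem 3 can still recover its fourth- and fifth-order faces because part (b) bounds the rates of hidden nodes. Theorem 2 shows that some such restriction is necessary.

### 5.2 Saturating Contagion

The rate $\max\{x_1,x_2\}=x_1+x_2-x_1x_2$ has a nonzero higher-order weight but satisfies (5). A single fast hidden node reproduces it to any accuracy.

In contrast, the rate

$$
\min\{2,\,x_1+x_2+x_3\}=x_1+x_2+x_3-x_1x_2x_3
$$

violates (5) at $U=\{1,2,3\}$. It is increasing and submodular, so it shows no reinforcement, yet no hidden pairwise contagion approximates it.

### 5.3 Mean-Field Data

The randomness of the recoveries is essential. The binary data in [12] are Bernoulli samples of one solution of

$$
\dot x_i=-\mu x_i+(1-x_i)\lambda_i(\mathbf x).
$$

For nonnegative weights, the same curve solves a pairwise equation whose time-dependent import rates equal the higher-order terms evaluated along the curve. Such data cannot exclude a pairwise explanation with unobserved inputs, whereas sufficiently frequent snapshots of the stochastic process can.

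## 6. Conclusion

For SIS contagion with independent Poisson recoveries, passive observation can certify a higher-order mechanism against every simple contagion on a hidden exogenous network. At given recovery rates, the window inequalities characterize exactly the rules for which this is possible. They also lead to reconstruction from logarithmically many noisy snapshots, under nonnegative weights, bounded rates, excitation and fast sampling.

Several questions remain. First, the dependence of (8) on $\gamma$ and $\Delta$ is not optimized, and we have not evaluated the procedure numerically. Second, without regularity, our test needs a sampling interval of order $w^2$, while impossibility is proved only from order $w$. Finally, it would be useful to allow recovery rates that depend on the age of an infection, and contacts that respond to the epidemic in a limited way.
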